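# Off-Policy Policy Gradient with Linear Density-Ratio Correction: Near-Optimal Bias without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy gradient with linear approximation of the density ratio and the Q-function. We assume that the policies have bounded first and second log-derivatives and bounded density ratios, that the features are bounded, and that the ratio features have a nonsingular Gram matrix. Let $\delta_w$ and $\delta_Q$ be the $L_2$ mis-specification errors of the two classes. Given $n$ i.i.d. samples and $p$ policy parameters, our algorithm uses $\tilde O(\varepsilon^{-3})$ stochastic gradient computations and, with high probability, returns a policy whose true gradient has norm at most
$$\varepsilon+\tilde O\big(\sqrt{p/n}+\delta_w+\sqrt{\delta_w}\,\delta_Q\big).$$
There is no regularization bias, and we need neither completeness nor an invertible projected Bellman matrix. Under the same assumptions, every algorithm has worst-case error $\Omega(n^{-1/2}+\delta_w+\sqrt{\delta_w}\,\delta_Q)$, already for $p=1$. For fixed dimensions and problem constants, this determines the optimal bias up to logarithmic factors.

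## 1 Introduction

Policy gradient methods need expectations under the current policy, which an offline dataset does not supply. Marginalized importance sampling corrects the mismatch by learning a density ratio $w$ together with a value function $Q$. Building on [2, 3], Huang and Jiang [1] analyzed the problem
$$\max_\theta\max_{w\in\mathcal W}\min_{Q\in\mathcal Q}\ (1-\gamma)\mathbb E[Q(s_0,\pi_\theta)]+\mathbb E\big[w(s,a)\big(r+\gamma Q(s',\pi_\theta)-Q(s,a)\big)\big]+\tfrac{\lambda_Q}{2}\mathbb E[Q^2]-\tfrac{\lambda_w}{2}\mathbb E[w^2]. \tag{1}$$
Their two strategies reach the following target, in expectation, with $O(\varepsilon^{-3})$ and $O(\varepsilon^{-4})$ gradient computations.

**Definition 1.1 (Biased stationary point, after [1]).** With $J$ the expected return,
$$\|\nabla J(\theta)\|\le\varepsilon+O(\varepsilon_{data}+\varepsilon_{func}+\varepsilon_{reg}).$$
The three terms account for finite data, mis-specification and regularization.

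More optimization does not reduce these terms. Shrinking $\lambda_w$ and $\lambda_Q$ reduces $\varepsilon_{reg}$, but it inflates the condition numbers in the running time and in $\varepsilon_{data}$. We ask how small the bias can be, and whether the smallest bias is compatible with the $\varepsilon^{-3}$ rate. We answer both questions, up to logarithms, for linear classes. This is the case in which [1] verify their assumptions. The table treats dimensions and problem constants as fixed.

| | Huang and Jiang [1] | Theorem 4.1 | Lower bound (Theorem 5.1) |
|---|---|---|---|
| Gradient computations | $O(\varepsilon^{-3})$ or $O(\varepsilon^{-4})$, growing as $\lambda_w,\lambda_Q\to0$ | $\tilde O(\varepsilon^{-3})$ | not studied |
| $\varepsilon_{reg}$ | $\lambda_w+\lambda_Q$ | $0$ | |
| $\varepsilon_{data}$ | $n^{-1/4}$ times condition numbers | $\tilde O(n^{-1/2})$ | $n^{-1/2}$ |
| $\varepsilon_{func}$ | first order in the errors of both classes | $\tilde O(\delta_w+\sqrt{\delta_w}\,\delta_Q)$ | $\delta_w+\sqrt{\delta_w}\,\delta_Q$ |

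The optimal bias treats the two classes differently. A well-specified ratio class removes it whatever the value class is. Otherwise, a value class with error $\sqrt{\delta_w}$ is already as good as an exact one in the worst case.

**Paper Outline.** In (1), each class supplies the test functions for the other, and the resulting linear system can be singular. Section 3 builds different tests from the ratio features. A few sign functions make the equation for $w$ well conditioned, but they determine $\nabla_\theta w$ only to accuracy $\sqrt{\delta_w}$. The main step is to cancel this error with a value critic that is tested separately on each level set of the estimated ratio.

Section 4 applies variance reduction to the moments that the critics use. The tests stay fixed for many steps, which gives the $\tilde O(\varepsilon^{-3})$ rate. Section 5 gives the lower bound. Proofs are in the appendices.

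### 1.1 Related works

Kallus and Uehara [4] and Xu et al. [5] developed doubly robust off-policy gradients. Our formula (8) is the estimator of [5] with the critic for $\nabla_\theta Q$ set to zero. The analysis in [5] assumes nonsingular critic matrices and expresses the bias through the errors of four critics, two of them for derivatives. Ni et al. [6] estimate the gradient under Bellman completeness, and A. Huang and Jiang [7] estimate it by regression with a class for occupancy gradients. Our bound involves only the best approximations of $w^\theta$ and $Q^\theta$.

For evaluating one policy, van der Laan and Kallus [8] showed that ratio realizability suffices, using contraction in relative entropy. Our sign tests rest on the more elementary $L_1$ contraction. Reweighting value estimation by a ratio, in order to recover the on-policy contraction of [9], is also an existing idea [10, 11], and we use it in Lemma B.2. Those works concern evaluation. They do not determine the bias in policy optimization.

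Recent complexity results for variance-reduced policy gradient [12, 13] require interaction with the environment. Lower bounds for generic nonconvex-strongly-concave problems grow with the condition number [14], which is one reason to leave formulation (1).

Our recursive estimator is that of [15, 16]. The determinant argument in Lemma B.1 resembles the construction of barycentric spanners [17]. One of our three hard instances adapts the planted-subset construction of Foster et al. [18].

## 2 Preliminary

### 2.1 Markov Decision Process

The MDP has finite state and action spaces of arbitrary size, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\nu_0$. Policies $\pi_\theta$ are indexed by $\theta\in\mathbb R^p$. We write $J(\theta)$ for the expected return, $Q^\theta$ for the Q-function and $d^\theta$ for the normalized discounted state-action occupancy. For a function $k$ of state-action pairs, set $k(s,\pi)=\sum_a\pi(a|s)k(s,a)$ and $(P_\theta k)(s,a)=\mathbb E[k(s',\pi_\theta)\mid s,a]$.

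The dataset $D$ has $n$ independent tuples $z=(s_0,s,a,r,s')$. Here $s_0\sim\nu_0$ is independent of the rest, $(s,a)\sim\mu$, and $(r,s')$ comes from the MDP. The distribution $\mu$ is unknown. Let $w^\theta=d^\theta/\mu$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ be the inner product and norm of $L_2(\mu)$. Define
$$B_\theta(f,k)=\langle f,(I-\gamma P_\theta)k\rangle,\qquad \ell_\theta(k)=(1-\gamma)\mathbb E[k(s_0,\pi_\theta)],$$
applied entrywise to vector-valued functions. The Bellman and flow equations read $B_\theta(f,Q^\theta)=\mathbb E[fr]$ and $B_\theta(w^\theta,k)=\ell_\theta(k)$. Expanding the bilinear form gives, for all $f$ and $k$,
$$\ell_\theta(k)+\mathbb E[fr]-B_\theta(f,k)=(1-\gamma)J(\theta)-B_\theta(f-w^\theta,\,k-Q^\theta). \tag{2}$$

### 2.2 Assumptions and Definitions

**Assumption A (Smoothness).** Each $\pi_\theta(a|s)$ is positive and twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|_{op}\le H$.

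**Assumption B (Coverage).** $d^\theta\le C\mu$ for every $\theta$.

**Assumption C (Linear classes).** The classes are $\mathcal W=\{\phi^\top\zeta:\zeta\in\mathbb R^{d_w}\}$ and $\mathcal Q=\{\psi^\top\xi:\xi\in\mathbb R^{d_Q},\|\xi\|\le R\}$. The features satisfy $\|\phi\|,\|\psi\|\le1$ pointwise, and $\mathbb E_\mu[\phi\phi^\top]\succeq\sigma I$ with $\sigma>0$.

All three are assumed in the linear setting of [1]. That paper also assumes coverage of the occupancy started from $\mu$, a nonsingular Gram matrix for $\psi$, and invertibility of $B_\theta(\phi,\psi^\top)$, with the matrix conditions stated for the empirical distribution. We use none of these further conditions.

We take $G,H,C,R\ge1$. A *constant* is a quantity bounded by a polynomial in $G,H,C,R,d_Q,1/\sigma$ and $1/(1-\gamma)$. Note that $d_w\le1/\sigma$. The symbol $\lesssim$ hides constants, and $\tilde O$ also hides logarithmic factors.

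**Definition 2.1 (Mis-specification error).** Let $\|k\|_{\mu,\theta}^2=\mathbb E[k(s,a)^2+\gamma^2k(s',a')^2]$, where $a'\sim\pi_\theta(\cdot|s')$. Define
$$\delta_w=\sup_\theta\min_{w\in\mathcal W}\|w-w^\theta\|_\mu,\qquad \delta_Q=\sup_\theta\min_{Q\in\mathcal Q}\|Q-Q^\theta\|_{\mu,\theta}.$$

We always have $\delta_Q\lesssim1$. We assume $\delta_w\le1/2$ throughout, since for larger $\delta_w$ our final bound follows from $\|\nabla J\|\lesssim1$.

### 2.3 Main goal of the analyses

We aim at Definition 1.1, with failure probability $\alpha$, for $\varepsilon_{reg}=0$ and
$$\varepsilon_{data}=\sqrt{p/n}\,\log^2(en/\alpha),\qquad \varepsilon_{func}=\big(\delta_w+\sqrt{\delta_w}\,\delta_Q\big)\log^{3/2}(e/\delta_w). \tag{3}$$
When $\delta_w=0$ we set $\varepsilon_{func}=0$.

**Remark 2.2 (Comparison with [1]).** The bias in [1, Theorem 2.7] is of first order in $\lambda_w+\lambda_Q$ and in the $L_2$ distances between the restricted and unrestricted saddle points of (1). Under their coverage conditions, the unrestricted saddle point is within $O(\lambda_w+\lambda_Q)$ of $(w^\theta,Q^\theta)$ for $\lambda_w,\lambda_Q\le1$ [1, Lemma B.2], and $\|\cdot\|_{\mu,\theta}\lesssim\|\cdot\|_\mu$. By the triangle inequality, these quantities sum to at least a constant multiple of $\delta_w+\delta_Q$. Their data term contains the square root of a uniform deviation of the objective, so a deviation of order $n^{-1/2}$ gives $n^{-1/4}$.

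## 3 The Critics: Test Functions Built from the Ratio Features

### 3.1 Constructing the tests

Let $\kappa=(1-\gamma)\sigma/4$. Let $\bar m$ be the largest integer with $3^{\bar m}\le(1+9\bar m/\kappa^2)^{d_w}$, so that $\bar m\lesssim1$. For an accuracy $\eta\in(0,1)$, define
$$T(\eta)=\Big\lceil\frac{4\log(e/\eta)}{1-\gamma}\Big\rceil,\quad \rho=\frac1G\min\Big\{\frac{\kappa}{8\sqrt{\bar m}},\frac1{T(\eta)}\Big\},\quad R_w=\sqrt{C/\sigma},\quad K=\Big\lceil\log_2\frac{R_w}{\eta}\Big\rceil .$$
We require $\eta\le\rho$, which holds for all $\eta$ below some $\eta_0\gtrsim1$. For $y\in\mathbb R^{d_w}$, let $[y]$ round each coordinate toward zero to a multiple of $\eta/\sqrt{d_w}$. Rounding leaves only finitely many possible tests, which simplifies the statistical analysis.

**Algorithm 1: Tests at an anchor $\bar\theta$**

1. Start with an empty matrix $\hat A$ that has $d_w$ columns.
2. While some unit vector $y$ has $\|\hat Ay\|<\kappa$, and for at most $\bar m$ rounds: add the test $\chi_i=\operatorname{sign}(\phi^\top[y])$, and append an estimate of the row $B_{\bar\theta}(\phi^\top,\chi_i)$ to $\hat A$.
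3. For the resulting tests $\chi_1,\dots,\chi_m$, let $A_\theta$ have rows $B_\theta(\phi^\top,\chi_i)$ and let $c_\theta$ have entries $\ell_\theta(\chi_i)$. Take a new estimate $(\hat A,\hat c)$ of $(A_{\bar\theta},c_{\bar\theta})$. Project the least-squares solution $\hat A^\dagger\hat c$ onto the ball of radius $R_w$ and round it to get $\bar\zeta$. Put $\omega=\phi^\top\bar\zeta$.
4. Let $U_0=\{\omega\le\eta\}$ and $U_j=\{2^{j-1}\eta<\omega\le2^j\eta\}$ for $1\le j\le K$. Return $\chi=(\chi_i)$ and
$$\Phi=\big(\phi,\ \phi\otimes\psi,\ \phi1_{U_0},\dots,\phi1_{U_K}\big).$$

The sets $U_j$ partition the state-action space, so $\|\Phi\|\le\sqrt3$.

### 3.2 The gradient estimator

With the tests fixed, let $S(\theta)$ be the vector that lists the entries of
$$A_\theta,\quad c_\theta,\quad M_\theta=B_\theta(\Phi,\psi^\top),\quad b=\mathbb E[\Phi r],\quad \ell_\theta(\psi), \tag{4}$$
together with their $\theta$-gradients. Let $\Sigma=\mathbb E_\mu[\Phi\Phi^\top]+\eta^2I$. We are given estimates $\hat S$ and $\hat\Sigma\succ0$. We call all estimates *accurate* if each estimate in Algorithm 1 has Euclidean (Frobenius) error at most $\eta$, and
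$$\|\hat S-S(\theta)\|\le\eta,\qquad \Sigma/4\preceq\hat\Sigma\preceq4\Sigma. \tag{5}$$

For a direction $u\in\mathbb R^p$, let $\hat A_u$ and $\hat c_u$ be the estimates of $\partial_uA_\theta$ and $\partial_uc_\theta$ contained in $\hat S$. We estimate the ratio and its derivative by
$$\hat\zeta=\hat A^\dagger\hat c,\quad \hat w=\phi^\top\hat\zeta,\qquad \hat\zeta_u=\hat A^\dagger(\hat c_u-\hat A_u\hat\zeta),\quad \hat w_u=\phi^\top\hat\zeta_u. \tag{6}$$
The value critic is $\hat Q=\psi^\top\hat\xi$, where $\hat\xi$ solves the second-order cone program
$$\min_{\xi,v}\ \|v\|\quad\text{subject to}\quad \|\xi\|\le R,\quad \|\hat M\xi-\hat b-\hat\Sigma^{1/2}v\|\le(R+1)\eta. \tag{7}$$
Finally, define $\hat g\in\mathbb R^p$ by
$$(1-\gamma)\hat g^\top u=(\partial_u\ell_\theta)(\hat Q)-(\partial_uB_\theta)(\hat w,\hat Q)+\mathbb E[\hat w_ur]-B_\theta(\hat w_u,\hat Q), \tag{8}$$
where every moment on the right is replaced by its estimate in $\hat S$. The right side is linear in $u$. None of these steps uses $\delta_w$ or $\delta_Q$.

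**Theorem 3.1 (Bias).** Suppose Assumptions A–C hold, $\eta\le\rho$, $\|\theta-\bar\theta\|\le\rho$, and all estimates are accurate. Then
$$\|\hat g-\nabla J(\theta)\|\lesssim\eta\log^{3/2}(e/\eta)+\varepsilon_{func}.$$

The proof is in Appendix B. The idea is that $w^\theta$ has small curvature in $\theta$ wherever it is itself small. On the level set where the ratio is about $\tau$, a finite difference with step about $\sqrt{\delta_w/\tau}$ therefore approximates $\partial_uw^\theta$ by a member of $\mathcal W$ with error about $\sqrt{\delta_w\tau}$. On the same set, the Bellman error of $\hat Q$ is about $(\delta_Q+\sqrt{\delta_w})/\sqrt\tau$. The factors of $\tau$ cancel in the product. Each level needs its own step, which is why $\Phi$ contains a separate copy of $\phi$ for each level.

## 4 The Actor: Variance Reduction on the Moments

### 4.1 Algorithm

The list (4) is the expectation over $z$ of
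$$F_0(z)+\sum_{a_0}\pi_\theta(a_0|s_0)F_1(z,a_0)+\sum_{a'}\pi_\theta(a'|s')F_2(z,a'),$$
where the vectors $F_i$ are known, do not depend on $\theta$, and satisfy $\|F_i\|\lesssim1$. A *sample at $\theta$* consists of a uniform draw $z$ from $D$ and actions $a_0\sim\pi_\theta(\cdot|s_0)$, $a'\sim\pi_\theta(\cdot|s')$. For such a sample, let $X(\theta';\theta)$ list
$$F_0(z)+\frac{\pi_{\theta'}(a_0|s_0)}{\pi_\theta(a_0|s_0)}F_1(z,a_0)+\frac{\pi_{\theta'}(a'|s')}{\pi_\theta(a'|s')}F_2(z,a')$$
and its $\theta'$-gradient. One evaluation of $X$ takes two policy gradients. We count it as one stochastic gradient computation.

**Algorithm 2: Normalized ascent with tracked moments**

Set $\iota=\log(e/(\eta\alpha))$, $N_1=\lceil c_0\iota/\eta^2\rceil$, $N_2=\lceil c_0\iota/\eta\rceil$ and $q=\lfloor\rho/\eta\rfloor$, where $c_0$ is a large enough constant. Start from a fixed $\theta$ and run $\lceil1/(q\eta^2)\rceil$ epochs as follows.

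1. Run Algorithm 1 at $\bar\theta=\theta$, computing each estimate from $N_1$ new samples.
2. Let $\hat\Sigma$ be the mean of $\Phi\Phi^\top+\eta^2I$, and let $\hat S$ be the mean of $X(\theta;\theta)$, each over $N_1$ new samples.
3. Repeat $q$ times:
   - Compute $\hat g$ by (6)–(8).
   - Set $\theta^+=\theta+\eta\hat g/\|\hat g\|$, or $\theta^+=\theta$ if $\hat g=0$.
   - Add to $\hat S$ the mean of $X(\theta^+;\theta)-X(\theta;\theta)$ over $N_2$ new samples.
   - Set $\theta\leftarrow\theta^+$.

Output the iterate $\theta_{out}$ at which $\|\hat g\|$ was smallest.

### 4.2 Algorithm Analysis

**Theorem 4.1.** Suppose Assumptions A–C hold, and let $\varepsilon,\alpha\in(0,1)$. There is a choice of $\eta$, depending only on $\varepsilon,\alpha,n,p$ and the constants in the assumptions, for which Algorithm 2 uses $\tilde O(\varepsilon^{-3})$ stochastic gradient computations and, with probability at least $1-\alpha$,
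$$\|\nabla J(\theta_{out})\|\le\varepsilon+c\,(\varepsilon_{data}+\varepsilon_{func}).$$
Here $c$ is a constant, the bias terms are those in (3), and the probability covers both the data and the algorithm. If every draw is a new tuple from the data distribution, the bound holds without $\varepsilon_{data}$.

Appendix C contains the proof. The bound on the number of gradient computations does not depend on $p$, $n$ or the size of the MDP. In addition to these computations, each of the $\tilde O(\varepsilon^{-2})$ iterations solves the linear systems (6) and the program (7), whose dimension is $\tilde O(1)$. Because we store moment matrices, a sample costs more arithmetic than a gradient of (1), by a factor polynomial in $d_w$, $d_Q$, $\bar m$ and $K$.

## 5 A Matching Lower Bound on the Bias

Let $\mathcal I(\bar\delta_w,\bar\delta_Q)$ be the set of instances that satisfy Assumptions A–C with
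$$\gamma=\tfrac12,\quad p=1,\quad G=2,\quad H=4,\quad C=2,\quad R=3,\quad \sigma=\tfrac1{16},\quad d_w,d_Q\le9,$$
and have $\delta_w\le\bar\delta_w$ and $\delta_Q\le\bar\delta_Q$. The number of states is unrestricted.

**Theorem 5.1.** Let $n\ge1$, $\bar\delta_w\in[0,1/2]$ and $\bar\delta_Q\in[0,1]$. Consider any algorithm, with unlimited computation, that receives $D$, $\mu$, $\nu_0$, the features and the policy class. There is an instance in $\mathcal I(\bar\delta_w,\bar\delta_Q)$ on which its output satisfies, with probability at least $1/4$,
$$\|\nabla J(\theta_{out})\|\ge10^{-3}\Big(n^{-1/2}+\bar\delta_w+\sqrt{\bar\delta_w}\,\bar\delta_Q\Big).$$

Appendix D gives one construction for each term. In the constructions for $n^{-1/2}$ and $\sqrt{\bar\delta_w}\,\bar\delta_Q$, the distribution $\mu$ is the occupancy of a behavior policy, and both coverage conditions of [1] hold. The construction for $\bar\delta_w$ puts data on unreachable states, which Assumption B allows. We do not claim that this term is necessary under stronger coverage or invertibility conditions.

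## 6 Conclusion

For linear classes under Assumptions A–C, with dimensions and constants fixed, the smallest achievable bias is $n^{-1/2}+\delta_w+\sqrt{\delta_w}\,\delta_Q$ up to logarithms. It can be reached within $\varepsilon$ by $\tilde O(\varepsilon^{-3})$ gradient computations. We have not shown that this computational rate, the factor $\sqrt p$, or the dependence on the constants is optimal. Efficient versions for nonlinear classes also remain open.

## A Useful Lemmas

Dots denote derivatives in $\theta$ along an arbitrary unit vector $u$. Cauchy–Schwarz and Assumption A give
$$|B_\theta(f,k)|\le2\|f\|_\mu\|k\|_\infty,\qquad |\dot B_\theta(f,k)|\le G\|f\|_\mu\|k\|_\infty,\qquad |B_\theta(f,k)|\le\sqrt2\|f\|_\mu\|k\|_{\mu,\theta}. \tag{9}$$

**Lemma A.1.**

(a) The quantities $\|Q^\theta\|_\infty$, $\|\dot Q^\theta\|_\infty$, $\|\dot w^\theta\|_\mu$, $\|\ddot w^\theta\|_\mu$, $|\dot J|$ and $|\ddot J|$ are all $\lesssim1$, and $\|w^\theta\|_\mu\le\sqrt C$.

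(b) Let $\tau\in(0,1]$, $T=T(\tau)$ and $\|\theta-\bar\theta\|\le2/(GT)$. For every set $U$ and function $k$,
$$\|1_U\ddot w^\theta\|_\mu\lesssim T^2\|1_Uw^{\bar\theta}\|_\mu+\tau,\qquad \mathbb E_{d^{\bar\theta}}[k^2]\le e^2\,\mathbb E_{d^\theta}[k^2]+\tau\|k\|_\infty^2 .$$

*Proof.* Run $\pi_\theta$ for an independent number $N\ge1$ of steps, where $\Pr(N=j)=(1-\gamma)\gamma^{j-1}$. The last state-action pair has law $d^\theta$. The probability $p_\theta$ of a path of length $N$ satisfies
$$|\dot p_\theta|\le GNp_\theta,\qquad |\ddot p_\theta|\le(G^2+H)N^2p_\theta.$$
These bounds and the geometric tail justify termwise differentiation. For $f\ge0$ and $x$ in the support of $\mu$, let
$$w_f(x)=\mu(x)^{-1}\sum_{\text{paths ending at }x}p_\theta\, f(N).$$
Cauchy–Schwarz gives $w_f^2\le w^\theta w_{f^2}$, and hence
$$\|w_f\|_\mu^2\le C\,\mathbb E[f(N)^2]. \tag{10}$$
This proves the bounds on $w^\theta$ and its derivatives. The bounds on $J$ follow from $(1-\gamma)J=\mathbb E[w^\theta r]$. Also $\|Q^\theta\|_\infty\le1/(1-\gamma)$ and $\dot Q^\theta=\gamma(I-\gamma P_\theta)^{-1}\dot P_\theta Q^\theta$. This proves (a).

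For (b), on paths with $N\le T$ the ratio $p_\theta/p_{\bar\theta}$ lies in $[e^{-2},e^2]$. These paths contribute at most $e^2(G^2+H)T^2w^{\bar\theta}$ to $|\ddot w^\theta|$. By (10), the contribution of the other paths has norm
$$\lesssim\big(\mathbb E[N^41_{N>T}]\big)^{1/2}\le(\mathbb EN^8)^{1/4}\gamma^{T/4}\lesssim\tau.$$
The same split, with $\Pr(N>T)\le\tau$, gives the second inequality. ∎

Let $\Pi$ be the orthogonal projection of $L_2(\mu)$ onto $\mathcal W$. The coefficient vector of $\Pi f$ has norm at most $\|f\|_\mu/\sqrt\sigma$. Write $\Pi w^\theta=\phi^\top\zeta^\theta$ and $e^\theta=\Pi w^\theta-w^\theta$. Then $\|\zeta^\theta\|\le R_w$, $\|\dot\zeta^\theta\|\lesssim1$ and $\|e^\theta\|_\mu\le\delta_w$. The next lemma is an instance of Landau's interpolation inequality.

**Lemma A.2.** $\|\dot e^\theta\|_\mu\lesssim\sqrt{\delta_w}$.

*Proof.* Since $\ddot e^\theta=(\Pi-I)\ddot w^\theta$, Taylor's formula gives $\|\dot e^\theta\|_\mu\le2\delta_w/h+\frac h2\sup_{\theta'}\|\ddot w^{\theta'}\|_\mu$ for all $h>0$. Optimize over $h$. ∎

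We also use two published inequalities.

**Lemma A.3.**

(a) [19, Theorem 3.5] Suppose a martingale in a Euclidean space starts at zero and its increments have norms at most $b_1,b_2,\dots$. The probability that its norm ever reaches $t$ is at most $2\exp(-t^2/(2\sum_ib_i^2))$.

(b) [20, Theorem 1.1] Take $N$ i.i.d. positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $L$. Their average lies between $I/2$ and $2I$, except with probability at most $2k\exp(-N/(8L))$.

## B The Analysis of Bias

Throughout this appendix the hypotheses of Theorem 3.1 hold. Put
$$\tau=\delta_w+\eta\le1,\qquad \Lambda=\log(e/\tau),\qquad T=T(\tau)\lesssim\Lambda.$$
Since $T\le T(\eta)$, we have $\|\theta-\bar\theta\|\le1/(GT)$.

### B.1 The ratio critic

**Lemma B.1.** We have $\|\hat\zeta-\zeta^\theta\|\lesssim\tau$, $\|\hat\zeta_u-\dot\zeta^\theta\|\lesssim\sqrt{\delta_w}+\eta$ and $\|\omega-w^{\bar\theta}\|_\mu\lesssim\tau$.

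*Proof.* For every $f$,
$$B_{\bar\theta}(f,\operatorname{sign}f)\ge(1-\gamma)\mathbb E_\mu|f|.$$
For a unit vector $y$ we also have $\mathbb E_\mu|\phi^\top y|\ge\mathbb E_\mu(\phi^\top y)^2\ge\sigma$. Let $x^\top$ be the row appended for $y$ in Algorithm 1. Since $\|[y]-y\|\le\eta$ and the exact row has norm at most $2$,
$$x^\top y\ge(1-\gamma)\mathbb E_\mu|\phi^\top[y]|-3\eta\ge4\kappa-4\eta\ge2\kappa,\qquad \|x\|\le3.$$
Let $V=\kappa^2I+\hat A^\top\hat A$ before this row is appended. Then $y^\top Vy\le2\kappa^2$, so appending the row multiplies $\det V$ by
$$1+x^\top V^{-1}x\ge1+\frac{(x^\top y)^2}{y^\top Vy}\ge3.$$
After $m$ rounds, therefore, $3^m\kappa^{2d_w}\le(\kappa^2+9m)^{d_w}$. If the loop condition still held after $\bar m$ rounds, appending one more exact row would contradict the definition of $\bar m$. So the loop ends with $\|\hat Ay\|\ge\kappa$ for all unit $y$.

The final matrix of the loop is within $\sqrt m\,\eta$ of $A_{\bar\theta}$. The matrix $A_{\bar\theta}$ is within $\sqrt m\,G\rho$ of $A_\theta$, which is within $\eta$ of the estimate $\hat A$ in (6). Each distance is at most $\kappa/8$. This last estimate therefore satisfies $\hat A^\dagger\hat A=I$ and $\|\hat A^\dagger\|_{op}\le2/\kappa$.

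The flow equation and its derivative give
$$A_\theta\zeta^\theta-c_\theta=B_\theta(e^\theta,\chi),\qquad A_\theta\dot\zeta^\theta+\dot A_\theta\zeta^\theta-\dot c_\theta=B_\theta(\dot e^\theta,\chi)+\dot B_\theta(e^\theta,\chi).$$
By (9) and Lemma A.2, their norms are $\lesssim\delta_w$ and $\lesssim\sqrt{\delta_w}$ respectively. The first two claims now follow from (5) and
$$\hat\zeta-\zeta^\theta=\hat A^\dagger(\hat c-\hat A\zeta^\theta),\qquad \hat\zeta_u-\dot\zeta^\theta=\hat A^\dagger\big(\hat c_u-\hat A_u\zeta^\theta-\hat A\dot\zeta^\theta-\hat A_u(\hat\zeta-\zeta^\theta)\big).$$
The first claim also applies to the estimate at $\bar\theta$ in step 3 of Algorithm 1. Projection onto a ball containing $\zeta^{\bar\theta}$ does not increase the error, and rounding adds at most $\eta$. Together with $\|e^{\bar\theta}\|_\mu\le\delta_w$, this gives the third claim. ∎

### B.2 The value critic

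Let $\beta=(I-\gamma P_\theta)(\hat Q-Q^\theta)$ be the Bellman error of $\hat Q$. Then $\|\beta\|_\infty\lesssim1$ and $\langle f,\beta\rangle=B_\theta(f,\hat Q-Q^\theta)$.

**Lemma B.2.** For every vector $y$,
$$|\langle\Phi^\top y,\beta\rangle|\lesssim\delta_Q\|\Phi^\top y\|_\mu+\eta\|y\|. \tag{11}$$
Moreover, with $\omega_+=\max\{\omega,0\}$,
$$\mathbb E_\mu[(\tau+\omega_+)\beta^2]\lesssim\delta_Q^2+\tau. \tag{12}$$

*Proof.* Choose $Q^\circ=\psi^\top\xi^\circ\in\mathcal Q$ with $\|Q^\circ-Q^\theta\|_{\mu,\theta}\le\delta_Q$. By (9) and (5),
$$|y^\top(M_\theta\xi^\circ-b)|=|B_\theta(\Phi^\top y,Q^\circ-Q^\theta)|\le3\delta_Q\|\hat\Sigma^{1/2}y\|.$$
So $v^\circ=\hat\Sigma^{-1/2}(M_\theta\xi^\circ-b)$ has norm at most $3\delta_Q$, and $(\xi^\circ,v^\circ)$ is feasible in (7). The optimizer therefore satisfies
$$|\langle\Phi^\top y,\beta\rangle|=|y^\top(M_\theta\hat\xi-b)|\le3\delta_Q\|\hat\Sigma^{1/2}y\|+2(R+1)\eta\|y\|.$$
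Since $\|\hat\Sigma^{1/2}y\|\le2\|\Phi^\top y\|_\mu+2\eta\|y\|$, we obtain (11). The argument also tolerates an error of $\eta$ in the objective and in the last constraint of (7).

Write $\|k\|_d^2=\mathbb E_{d^\theta}[k^2]$. The flow equation gives $\gamma\mathbb E_{d^\theta}[P_\theta k^2]\le\mathbb E_{d^\theta}[k^2]$, so Jensen's inequality yields $\|\gamma P_\theta k\|_d\le\sqrt\gamma\|k\|_d$. For $\Delta=\hat Q-Q^\circ$ this implies
$$(1-\sqrt\gamma)\|\Delta\|_d^2\le B_\theta(w^\theta\Delta,\Delta).$$
The function $f=(\Pi w^\theta)\Delta$ is a combination of the entries of $\phi\otimes\psi$, with coefficient norm at most $2RR_w$. It satisfies $\|f-w^\theta\Delta\|_\mu\lesssim\delta_w$ and $\|f\|_\mu\lesssim\|\Delta\|_d+\delta_w$. By (9) and (11),
$$\|\Delta\|_d^2\lesssim|\langle f,\beta\rangle|+|B_\theta(f,Q^\theta-Q^\circ)|+\delta_w\lesssim\delta_Q\|\Delta\|_d+\tau.$$
Hence $\|\Delta\|_d\lesssim\delta_Q+\sqrt\tau$. Since $\|Q^\circ-Q^\theta\|_d\le\sqrt C\delta_Q$, we get $\|\beta\|_d\le2\|\hat Q-Q^\theta\|_d\lesssim\delta_Q+\sqrt\tau$.

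Finally, $\omega_+\le w^{\bar\theta}+|\omega-w^{\bar\theta}|$. Lemmas A.1(b) and B.1 then give (12). ∎

### B.3 Localizing the error in the derivative

Lemma A.2 alone bounds $\langle\dot e^\theta,\beta\rangle$ only by $\sqrt{\delta_w}$. The next lemma gives the sharper bound that we need.

**Lemma B.3.** $|\langle\dot e^\theta,\beta\rangle|\lesssim\Lambda^{3/2}\big(\tau+\sqrt{\delta_w}\,\delta_Q\big)+\eta\sqrt{K+1}$.

*Proof.* If $\delta_w=0$ then $\dot e^\theta=0$, so assume $\delta_w>0$.

*Step 1: levels.* Let $j_0$ be the largest integer with $2^{j_0}\eta\le\tau$. Put $V_0=U_0\cup\dots\cup U_{j_0}$ and $\tau_0=\tau$. For $1\le i\le K-j_0$, put $V_i=U_{j_0+i}$ and $\tau_i=2^{j_0+i}\eta$. These sets form a partition into $\lesssim\Lambda$ parts, and
$$\tau_i\ge\tau,\qquad \sum_i\tau_i\lesssim1,\qquad \omega\le\tau_i\le\tau+2\omega_+\ \text{ on }V_i. \tag{13}$$
On $V_i$ we have $0\le w^{\bar\theta}\le\tau_i+|\omega-w^{\bar\theta}|$, so Lemma B.1 gives $\|1_{V_i}w^{\bar\theta}\|_\mu\lesssim\tau_i$. By Lemma A.1(b),
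$$\|1_{V_i}\ddot w^{\theta+tu}\|_\mu\lesssim T^2\tau_i\qquad\text{for }0\le t\le1/(GT). \tag{14}$$

*Step 2: one finite difference for each level.* Define
$$h_i=\frac{\sqrt{\delta_w/\tau_i}}{GT}\le\frac1{GT},\qquad \Gamma_i=\frac{w^{\theta+h_iu}-w^\theta}{h_i}-\dot w^\theta.$$
Taylor's formula, Lemma A.1(a) and (14) give $\|\Gamma_i\|_\mu\lesssim1$ and $\|1_{V_i}\Gamma_i\|_\mu\lesssim h_iT^2\tau_i$. Applying $\Pi-I$ to the definition of $\Gamma_i$ yields
$$\dot e^\theta=\frac{e^{\theta+h_iu}-e^\theta}{h_i}+\Gamma_i-\Pi\Gamma_i.$$
We use this identity on $V_i$ and sum over $i$. This gives $\dot e^\theta=\sum_ik_i-f$, where
$$k_i=1_{V_i}\Big(\frac{e^{\theta+h_iu}-e^\theta}{h_i}+\Gamma_i\Big),\qquad f=\sum_i1_{V_i}\Pi\Gamma_i.$$
By the choice of $h_i$,
$$\|k_i\|_\mu\lesssim\delta_w/h_i+h_iT^2\tau_i\lesssim\Lambda\sqrt{\delta_w\tau_i}. \tag{15}$$

*Step 3: the part spanned by the tests.* Each $V_i$ is a union of sets $U_j$, so $f=\Phi^\top y$ with $\|y\|\lesssim\sqrt{K+1}$. The $k_i$ have disjoint supports. Lemma A.2, (13) and (15) therefore give
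$$\|f\|_\mu\le\|\dot e^\theta\|_\mu+\Big(\sum_i\|k_i\|_\mu^2\Big)^{1/2}\lesssim\Lambda\sqrt{\delta_w}.$$
By (11), $|\langle f,\beta\rangle|\lesssim\Lambda\sqrt{\delta_w}\,\delta_Q+\eta\sqrt{K+1}$.

*Step 4: the remainder.* We use (15), then Cauchy–Schwarz over the levels, and then (13) and (12):
$$\sum_i|\langle k_i,\beta\rangle|\lesssim\Lambda\sqrt{\delta_w}\sum_i\sqrt{\tau_i}\,\|1_{V_i}\beta\|_\mu\lesssim\Lambda^{3/2}\sqrt{\delta_w}\,\big(\mathbb E_\mu[(\tau+2\omega_+)\beta^2]\big)^{1/2}\lesssim\Lambda^{3/2}\sqrt{\delta_w}\,(\delta_Q+\sqrt\tau).$$
Since $\sqrt{\delta_w\tau}\le\tau$, the lemma follows. ∎

### B.4 Proof of Theorem 3.1

By Lemma B.1 and (7), the vectors $\hat\zeta$, $\hat\zeta_u$ and $\hat\xi$ have norms $\lesssim1$. Replacing the estimated moments in (8) by the true ones thus changes the right side by $\lesssim\eta$.

Now differentiate (2) at $t=0$ along $t\mapsto(\theta+tu,\ \hat w+t\hat w_u,\ \hat Q)$. This shows that the right side of (8), with true moments, equals
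$$(1-\gamma)\dot J-\langle\hat w_u-\dot w^\theta,\beta\rangle-\dot B_\theta(\hat w-w^\theta,\hat Q-Q^\theta)+B_\theta(\hat w-w^\theta,\dot Q^\theta).$$
The last two terms are $\lesssim\tau$ in absolute value, by (9) and Lemmas A.1(a) and B.1. For the second term, write
$$\hat w_u-\dot w^\theta=\phi^\top(\hat\zeta_u-\dot\zeta^\theta)+\dot e^\theta.$$
By (11) and Lemma B.1, the first summand contributes $\lesssim(\delta_Q+\eta)(\sqrt{\delta_w}+\eta)\lesssim\sqrt{\delta_w}\,\delta_Q+\eta$. Lemma B.3 bounds the contribution of the second.

Finally, $\Lambda\le\min\{\log(e/\delta_w),\log(e/\eta)\}$ and $K+1\lesssim\log(e/\eta)$. Taking the supremum over unit vectors $u$ proves the theorem. ∎

## C Missing Details for Algorithm 2

*Proof of Theorem 4.1.* First fix $\eta\le\eta_0$ and assume
$$n\ge c_0\,p\,\iota/\eta^2. \tag{16}$$

*Single samples.* For $\|\theta'-\theta\|\le1/G$, the ratio $\pi_{\theta'}/\pi_\theta$ is at most $e$. Its gradient has norm at most $eG$, and its Hessian has operator norm at most $e(G^2+H)$. The gradient part of $X$ is a sum of two outer products, each of an $F_i$ with such a gradient. Hence, with no dependence on $p$,
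$$\|X(\theta;\theta)\|\lesssim1,\qquad \|X(\theta';\theta)-X(\theta;\theta)\|\lesssim\|\theta'-\theta\|. \tag{17}$$
The mean of $X(\theta';\theta)$ over the two actions is a function $S(\theta';z)$ that does not depend on $\theta$. Its expectation over $z$ is $S(\theta')$. By (17), it is bounded and Lipschitz in $\theta'$ with constants $\lesssim1$. Let $S^D$ and $\Sigma^D$ be the versions of $S$ and $\Sigma$ averaged over $D$.

*From the population to the dataset.* The total length of all steps is at most $2/\eta$, so the iterates stay in a fixed ball of that radius. The tests are determined by at most $\bar m+1$ grid points of norm at most $R_w$. The logarithm of the number of possible test systems is thus $\lesssim\log(e/\eta)$.

Cover the ball by a net whose mesh is $\eta$ divided by a large enough constant. The logarithm of its size is $\lesssim p\log(e/\eta)$. Apply Lemma A.3(a) to each test system and net point, and extend to the ball by the Lipschitz bound. For each test system, also apply Lemma A.3(b) to $\Sigma^{-1/2}(\Phi\Phi^\top+\eta^2I)\Sigma^{-1/2}$, whose norm is at most $4/\eta^2$. By (16), with probability at least $1-\alpha/2$,
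$$\|S^D(\theta)-S(\theta)\|\le\eta/2,\qquad \Sigma/2\preceq\Sigma^D\preceq2\Sigma \tag{18}$$
for all test systems and all $\theta$ in the ball. This includes every row that Algorithm 1 might request.

*From the dataset to the estimates.* Condition on $D$, the earlier epochs and the current tests. Within an epoch, $\hat S-S^D(\theta)$ is a sum of martingale differences, one for each sample. By (17), their squared bounds sum to
$$\lesssim1/N_1+q\eta^2/N_2\lesssim\eta^2/(c_0\iota).$$
Lemma A.3(a) bounds this error by $\eta/2$ throughout the epoch. The same lemma applies to the at most $\bar m+1$ estimates in Algorithm 1, each conditionally on its past. Lemma A.3(b) gives $\Sigma^D/2\preceq\hat\Sigma\preceq2\Sigma^D$.

There are at most $1+2/(\rho\eta)\lesssim\log(e/\eta)/\eta$ epochs. For $c_0$ large enough, all these events hold together with probability at least $1-\alpha/2$. Combined with (18), they make every estimate accurate.

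*Ascent.* Each iterate lies within $q\eta\le\rho$ of its anchor. By Theorem 3.1, every iteration has $\|\hat g-\nabla J(\theta)\|\le\mathcal E$, where $\mathcal E\lesssim\eta\log^{3/2}(e/\eta)+\varepsilon_{func}$. By Lemma A.1(a), $J$ is $L$-smooth for some $L\lesssim1$, so
$$J(\theta^+)\ge J(\theta)+\eta\|\hat g\|-\eta\mathcal E-L\eta^2/2.$$
There are at least $\eta^{-2}$ iterations, and $0\le J\le1/(1-\gamma)$. Summing gives $\min\|\hat g\|\le\mathcal E+L\eta/2+\eta/(1-\gamma)$. For a constant $c_1$, therefore,
$$\|\nabla J(\theta_{out})\|\le c_1\big(\eta\log^{3/2}(e/\eta)+\varepsilon_{func}\big).$$
An epoch uses at most $(\bar m+3)N_1+qN_2\lesssim\iota/\eta^2$ samples. The total is $\lesssim\iota\log(e/\eta)/\eta^3$.

*Choice of $\eta$.* Let $\eta_\varepsilon$ be the largest $\eta\le\eta_0$ with $c_1\eta\log^{3/2}(e/\eta)\le\varepsilon$. Let $\eta_n=\sqrt{c_0p\log(en/\alpha)/n}$.

If $\eta_n\le\eta_0$, take $\eta=\max\{\eta_\varepsilon,\eta_n\}$. Then $\eta\ge n^{-1/2}$, so $\iota\le\log(en/\alpha)$ and (16) holds. The error bound follows from $\eta_n\log^{3/2}(e/\eta_n)\lesssim\varepsilon_{data}$. The cost bound follows from $1/\eta_\varepsilon=\tilde O(1/\varepsilon)$.

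If $\eta_n>\eta_0$, take $\eta=\eta_0$. In this case $\varepsilon_{data}\gtrsim1$, so every output satisfies the claimed bound.

When each draw is a new tuple, we have $S^D=S$ and $\Sigma^D=\Sigma$ in the argument above. Condition (16) is then unnecessary, and we take $\eta=\eta_\varepsilon$. ∎

## D Missing Proofs in Section 5

### D.1 Common ingredients

All instances have $\gamma=1/2$ and actions $a=(a_1,a_2)\in\{\pm1\}^2$. They have an initial state $o$, a block $\mathcal X$ of $N$ states, and an absorbing state $\bot$ with reward zero. The distribution $\mu$ puts mass $1/2$ on $o$, mass $1/4$ uniformly on $\mathcal X$, and mass $1/4$ on $\bot$, with uniform actions.

The policy is uniform away from $o$. For an amplitude $h\in(0,1/4]$, it has
$$\pi_\theta(a|o)=\tfrac14\Big(1+ha_1\cos\tfrac{\theta}{\sqrt h}+ha_2\sin\tfrac{\theta}{\sqrt h}\Big).$$
Here $4\pi_\theta\in[0.64,1.36]$, $|4\pi_\theta'|\le0.71$ and $|4\pi_\theta''|\le\sqrt2$. So Assumption A holds with $G=2$ and $H=4$.

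Each construction gives two MDPs, indexed by $j=1,2$, such that $|J_1'(\theta)|+|J_2'(\theta)|\ge g$ for all $\theta$. Suppose their data laws have total variation distance at most $1/2$. Since $|J_1'|<g/2$ implies $|J_2'|\ge g/2$,
$$\Pr{}_1\big(|J_1'(\theta_{out})|\ge g/2\big)+\Pr{}_2\big(|J_2'(\theta_{out})|\ge g/2\big)\ge1/2.$$
One of the two probabilities is then at least $1/4$.

In two constructions we relabel $\mathcal X$ by a uniformly random permutation. This preserves $\mu$, the features, the policy and $J_j$. A bound on average over permutations implies the same bound for some fixed permutation.

**Lemma D.1.** Suppose that in both MDPs a tuple contains at most one state of $\mathcal X$, and contains any given such state with probability at most $4/N$. Suppose also that the two laws of a tuple agree once the name of this state is erased. If $N=8n^2$, the two laws of the randomly relabeled dataset have total variation distance at most $1/2$.

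*Proof.* Define a reference law by drawing $n$ erased tuples and filling the erased positions with uniformly random distinct names. In either MDP, some state of $\mathcal X$ repeats with probability at most $\binom n2\cdot4/N\le1/4$. Given a dataset without repetition, relabeling assigns uniformly random distinct names. Each law can therefore be coupled with the reference law, with failure probability at most $1/4$. ∎

### D.2 Proof of Theorem 5.1

**The terms $n^{-1/2}$ and $\sqrt{\bar\delta_w}\,\bar\delta_Q$.** Split $\mathcal X$ into four equal groups $\mathcal X_a$. Action $a$ at $o$ has reward zero and leads to a uniform state of $\mathcal X_a$. In MDP $j$, every action at a state of $\mathcal X_a$ has a Bernoulli reward with mean $1/2+\Delta a_j$ and leads to $\bot$.

Then $\mu$ is the occupancy of the uniform policy. The ratio $w^\theta$ equals $4\pi_\theta(a|o)$ at $(o,a)$ and on $\mathcal X_a$, and it equals $1$ at $\bot$. So $C=2$ suffices. The returns are
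$$J_1=\tfrac14+\tfrac{\Delta h}2\cos\tfrac\theta{\sqrt h},\qquad J_2=\tfrac14+\tfrac{\Delta h}2\sin\tfrac\theta{\sqrt h},$$
and we may take $g=\Delta\sqrt h/2$. We use this pair twice. Both times $\phi=\psi$ consists of indicators of cells with mass at least $1/16$. All Q-values lie in $[0,1]$, so coefficients of norm at most $3$ suffice.

(i) Take $N=4$, $h=1/4$ and $\Delta=1/(8\sqrt n)$. Use nine cells: the four pairs $(o,a)$, the four states of $\mathcal X$, and $\bot$. Then $\delta_w=\delta_Q=0$. The KL divergence between the two laws of a tuple is at most $4\Delta^2/(1/4-\Delta^2)\le18\Delta^2$. By Pinsker's inequality, the distance between the data laws is at most $3/8$. Here $g=1/(32\sqrt n)$.

(ii) Suppose $\bar\delta_w\bar\delta_Q>0$. Take $N=8n^2$, $h=\bar\delta_w/4$ and $\Delta=\bar\delta_Q/4$, and merge $\mathcal X$ into one cell. Approximating $w^\theta$ by $1$ and $Q^\theta$ by $1/2$ on this cell shows that $\delta_w\le\sqrt2h\le\bar\delta_w$ and $\delta_Q\le\sqrt2\Delta\le\bar\delta_Q$. After names are erased, a reward observed in $\mathcal X$ is Bernoulli$(1/2)$ in both MDPs, and the rest of the tuple has the same law in both. Lemma D.1 applies, and $g=\sqrt{\bar\delta_w}\,\bar\delta_Q/16$.

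**The term $\bar\delta_w$.** Suppose $\bar\delta_w>0$. Take $N=8n^2$, $h=1/4$ and $t=\bar\delta_w/4$. Following [18], add an absorbing state $Z$ with $\mu(Z)=0$, and mark a subset of $\mathcal X$ as planted.

- At $o$, the reward is Bernoulli$(t)$ if $a_2=1$, and zero otherwise. If $a_1=1$, then with probability $t$ the next state is a uniform planted state. In all other cases the next state is $\bot$.
- A planted state gives a Bernoulli$(v_j)$ reward and leads to $\bot$.
- Every other state of $\mathcal X$ gives reward zero and leads to $Z$ or $\bot$.

The parameters are as follows.

| MDP | Planted fraction | $v_j$ | Probability of $Z$ from an unplanted state | Reward at $Z$ |
|---|---|---|---|---|
| 1 | $1/4$ | $1/2$ | $2/3$ | $3/4$ |
| 2 | $1/2$ | $1/4$ | $1$ | $1/4$ |

Unplanted states have value $\frac12\cdot\frac23\cdot\frac32=v_1$ in MDP 1 and $\frac12\cdot1\cdot\frac12=v_2$ in MDP 2. So $Q^\theta$ is constant on $\mathcal X$. Let $\phi$ be the indicators of the four pairs $(o,a)$, of $\mathcal X$ and of $\bot$. Let $\psi$ also include the indicator of $Z$. Then $Q^\theta=\psi^\top\xi$ with $\|\xi\|\le3$, so $\delta_Q=0$.

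The state $Z$ cannot be reached from $o$. We have $w^\theta\le2$ at $o$ and $\bot$, and $w^\theta\le4t$ on $\mathcal X$. Thus Assumption B holds with $C=2$. Approximating $w^\theta$ by zero on $\mathcal X$ gives $\delta_w\le\bar\delta_w$.

In both MDPs, a uniform state of $\mathcal X$ produces $(r,s')=(1,\bot)$, $(0,Z)$ and $(0,\bot)$ with probabilities $1/8$, $1/2$ and $3/8$. So Lemma D.1 applies. Finally,
$$J_j'(\theta)=\tfrac t4\cos2\theta-\tfrac{tv_j}8\sin2\theta.$$
It follows that $J_2'-J_1'=\frac t{32}\sin2\theta$ and $2J_2'-J_1'=\frac t4\cos2\theta$. Hence
$$1\le|\sin2\theta|+|\cos2\theta|\le\tfrac{40}t\big(|J_1'|+|J_2'|\big),$$
and we may take $g=\bar\delta_w/160$.

**Combining the constructions.** Choose the construction for the largest of the three terms. For it,
$$\frac g2\ge\frac1{320}\max\Big\{n^{-1/2},\ \bar\delta_w,\ \sqrt{\bar\delta_w}\,\bar\delta_Q\Big\}\ge10^{-3}\Big(n^{-1/2}+\bar\delta_w+\sqrt{\bar\delta_w}\,\bar\delta_Q\Big).\qquad∎$$
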